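\documentclass[11pt]{article}
\title{Minimax Rates and Subset Selection in Polynomial Time for Nondegenerate Interaction Models with Correlated Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\RSS}{{\rm RSS}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bS}{{\bm\Sigma}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bx}{{\bm x}}
\newcommand{\wick}[1]{{:}#1{:}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}

\begin{document}
\maketitle

\begin{abstract}
For main effects, it is NP-hard to return a sparse model with the accuracy of best subset selection on every design. We show that interactions can remove this obstacle. Let the regression function be a polynomial of fixed degree $D\ge2$ in $s$ of $p$ jointly normal variables with an unknown, possibly singular, covariance matrix. Suppose that the second-moment matrix of its $s$ partial derivatives has condition number $\kappa$ after scaling. The correlations of the inactive variables are unrestricted. We give a polynomial-time local combinatorial algorithm that needs a sample size polynomial in $s$, $\kappa$, and $\log p$. It returns at most $2s$ variables with squared error $O(\kappa^{2D+2}\sigma^2s^D\log p/n)$. Under a signal condition the error is $O(\kappa^4\sigma^2(s^D+s\log p)/n)$, which is minimax optimal for bounded $\kappa$. At the price of a factor $s^2$, it returns at most $s$ variables, and these are the true ones if all other subsets of that size are worse by the same margin. If $d$ derivatives must be discarded to meet the condition, then the time is multiplied by $p^d$. Under the randomized exponential time hypothesis, the $s$-variable guarantee cannot be met with an exponent $o(d)$. We also characterize, up to polynomial factors and a factor $D$ in the search radius, the models for which every sparse local solution of a variable-wise $L_0$ criterion is accurate on every normal design.
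\end{abstract}

\section{Introduction}
\label{sec:introduction}

Selecting a few variables from $p\gg n$ correlated candidates is difficult because the methods that are accurate on every design are slow, while the fast methods are known to be accurate only under additional assumptions. We study this conflict for models with interactions. Suppose that the data are $2n$ independent copies $(\bx_i,y_i)$ of
\begin{equation}
\label{eq:model}
y=f(\bx)+\epsilon,\qquad \bx=(x_1,\dots,x_p)^\top\sim{\cal N}({\bm 0},\bS),\qquad \epsilon\sim{\cal N}(0,\sigma^2),
\end{equation}
where $\epsilon$ is independent of $\bx$, and $\bS$ is an unknown positive semidefinite matrix with a positive diagonal. The function $f$ is a polynomial of degree at most $D$, with $D\ge2$ fixed. The variables that appear in $f$ are called active. They form a set $S$ of size $s$. The main case is the two-way interaction model
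\begin{equation}
\label{eq:quadratic}
f(\bx)=\beta_0+\sum_{j\in S}\beta_jx_j+\mathop{\sum\sum}_{j,l\in S,\ j<l}\beta_{jl}x_jx_l .
\end{equation}
For $A\subseteq\{1,\dots,p\}$, let $\cP(A)$ be the space of all polynomials of degree at most $D$ in the variables of $A$. Every $\cP(A)$ satisfies the strong hierarchical (SH) restriction. Best subset selection fits $\cP(A)$ for all $A$ of size $s$. Its squared error is of order $\sigma^2(s^D+s\log p)/n$ for every $\bS$, but it needs $\binom ps$ fits.

Zhang~\cite{zhang2024} proposed to replace the exhaustive search by local combinatorial optimization of an $L_0$-penalized likelihood under the SH restriction, and argued that a global solution is then unnecessary. That argument assumes that the Fisher information of every candidate model has eigenvalues bounded away from zero. The assumption excludes the designs on which a global solution has a real advantage over the LASSO. For main effects it cannot simply be removed, because the selection problem then becomes NP-hard~\cite{natarajan1995,zwj2014}. One would expect interactions to make matters worse.

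We show that they can make matters better. The relevant object is the matrix
\begin{equation}
\label{eq:G}
\bG=\bG(f)=\E\{\nabla f(\bx)\nabla f(\bx)^\top\},
\end{equation}
which involves only the active variables. It has rank one if $f$ has main effects only. It has rank $s$ for almost all coefficients in~\eqref{eq:quadratic} if the active variables are linearly independent and their interaction graph contains a perfect matching. When $\bG$ has rank $s$, a single response carries as much geometric information as $s$ responses would in a linear model. An accurate fit of $f$ then determines the whole span of the active variables, even if the fit uses the wrong variables.

Our main result, Theorem~\ref{thm:main}, turns this observation into an algorithm. It alternates between an $L_0$-penalized forward search and a screening stage that maximizes a volume by exchanges. If $\bG$ is well conditioned on $S$ and the signal is not too weak, then it attains the rate of best subset selection in polynomial time with at most $2s$ variables. For $D=2$, it needs $n$ of order $(s\log p)^2$. No restricted eigenvalue, incoherence, or irrepresentable condition is used. For large enough $n$, a variant recovers $S$ exactly provided that no single inactive variable lies in the span of the active ones. To our knowledge, these are the first polynomial-time guarantees of minimax estimation and of exact selection in interaction models without a condition of restricted eigenvalue type.

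The theorem also covers singular $\bG$ at a computational cost, and three lower bounds show its limits. The rate is minimax. The cost $p^d$ of corank $d$ cannot be reduced to $p^{o(d)}$ for $s$-variable solutions, under the randomized exponential time hypothesis. Finally, our condition on $\bG$ is essentially necessary, as well as sufficient, for all sparse local solutions of the variable-wise $L_0$ criterion to be accurate on all normal designs.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} presents the method, and Section~\ref{sec:theory} states its theoretical properties. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

Penalized methods for interactions under the SH restriction include the \textsf{SHIM}~\cite{choi2010}, the \textsf{hierNet}~\cite{bien2013}, the \textsf{RAMP}~\cite{hao2018}, and the \textsf{GRESH}~\cite{she2018}. Stepwise methods include the \textsf{iFOR}~\cite{hao2014}, the \textsf{SODA}~\cite{li2019}, and the \textsf{SHL0}~\cite{zhang2024}. Where fast rates or selection consistency are available for these methods, they rest on eigenvalue or irrepresentable conditions that involve the inactive variables. For instance, the nearly minimax bound of~\cite{she2018} uses a hierarchical restricted eigenvalue condition. The \textsf{SHL0} moves one term at a time. Like the forward stage of the \textsf{SODA}, we let a new variable interact with a whole set of selected variables. Our results do not cover the term-by-term search.

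For linear models, the $L_0$ estimator attains the minimax prediction rate without eigenvalue conditions~\cite{raskutti2011}. Hardness results for sparse estimators are given in~\cite{foster2015,gupte2021,lin2026,natarajan1995,zwj2014}. Separable penalties can have local solutions that converge only at the slow rate $n^{-1/2}$~\cite{zwj2017}, and our Theorem~\ref{thm:converse} is in that spirit. Guarantees for forward regression depend on the submodularity ratio, which is usually bounded through sparse eigenvalues~\cite{das2011}. Known ways around these obstacles use a structured covariance~\cite{kelner2023} or a random support~\cite{chandrasekaran2025}.

The closest nonlinear result is~\cite{andoni2019}. It learns a single monomial of highly correlated normal variables by taking logarithms, and so it already shows that nonlinearity can offset collinearity. The matrix $\bG$ is classical in dimension reduction~\cite{samarov1993}. A nondegeneracy condition of this kind is used in~\cite{chen2020} to learn polynomials of a few linear forms, without sparsity and with more than $p$ observations. The first inequality of our Lemma~\ref{lem:poincare} is the subspace Poincar\'e inequality~\cite{zahm2020}.

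We borrow three further ideas. The first is that full rank makes sparse recovery easy when there are several responses. It underlies \textsf{MUSIC}~\cite{schmidt1986} and rank-aware pursuit~\cite{davies2012}, and a rank defect is repaired with a partial support in~\cite{lee2012}. The second is the analysis of penalized greedy approximation in~\cite{barron2008}. The third is column selection by locally maximal volume~\cite{gu1996}. Lemma~\ref{lem:volume} is a variant of known arguments. It combines rescaling by residuals~\cite{chierichetti2017} with oversampling~\cite{guruswami2012}.

\section{Method}
\label{sec:method}

We assume $p\ge3$. We write $\|q\|^2=\E q(\bx)^2$ and $\|q\|_n^2=n^{-1}\sum_{i\le n}q(\bx_i)^2$, and we identify polynomials that agree almost surely. For a space ${\mathcal M}$ of polynomials, let $\RSS({\mathcal M})=\min_{q\in{\mathcal M}}\|y-q\|_n^2$. For a space $V$ of linear forms in $\bx$, let $\bS_{|V}=\cov(\bx\,|\,V)$ and
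$$\cE(V)=\|f-\E(f\,|\,V)\|^2 .$$
A set $A$ also stands for the span of its variables. By normality, $\cE(A)$ is the squared distance from $f$ to $\cP(A)$. The letters $C$ and $c$ denote positive constants that depend only on $D$ and on the integer $t$ below. They may change from line to line.

\subsection{Nondegeneracy}
\label{subsec:nondegeneracy}

Let $\bG_{-J}$ be $\bG$ with the rows and columns in $J$ set to zero.

\begin{cond}
\label{cond:main}
(With parameters $(t,d,\kappa)$, $\kappa\ge1$). There are a set $J\subseteq S$ of size $d$ and finitely many vectors ${\bm u}_i\in\mathbb{R}^p$, each with at most $t$ nonzero entries, such that
$$\sum_i{\bm u}_i{\bm u}_i^\top\preceq\bG_{-J}\preceq\kappa\sum_i{\bm u}_i{\bm u}_i^\top .$$
\end{cond}

The basic case is $(1,0,\kappa)$. It says that the $S\times S$ block of $\bG$ has condition number at most $\kappa$ after a diagonal scaling. The parameters $d$ and $t$ give two ways to admit a singular block. Every $f$ satisfies the condition with $t=1$, $d=s-{\rm rank}(\bG)$, and a finite $\kappa$. The ${\bm u}_i$ are automatically supported in $S\setminus J$.

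We measure the signal by $\theta$, the smallest nonzero eigenvalue of $\bS_{|J}\bG$, with $\theta=\infty$ if there is none. Neither $\kappa$ nor $\theta$ involves an inactive variable.

The first lemma compares the error of a nonlinear fit with the total error of several linear fits.

\begin{lem}
\label{lem:poincare}
For every $V$ and every polynomial $q$ of degree at most $D$,
\begin{equation}
\label{eq:poincare}
\|q-\E(q|V)\|^2\le\tr\{\bG(q)\bS_{|V}\}\le D\|q-\E(q|V)\|^2 .
\end{equation}
If Condition~\ref{cond:main} holds and $V\supseteq J$, then
\begin{equation}
\label{eq:linearization}
D^{-1}\sum_i\var({\bm u}_i^\top\bx\,|\,V)\le\cE(V)\le\kappa\sum_i\var({\bm u}_i^\top\bx\,|\,V).
\end{equation}
\end{lem}

The Wick product $\wick{r_1\cdots r_m}$ of linear forms is their product minus its projection on the polynomials of degree less than $m$. It is an explicit polynomial in $r_1,\dots,r_m$~\cite[Chapter 3]{janson1997}. For example, $\wick{r_1}=r_1$ and $\wick{r_1r_2}=r_1r_2-\E r_1r_2$. Given $A$, let $r_j=x_j-\E(x_j|A)$. For $1\le m\le D$ and a set $T$ of at most $tm$ variables, define a {\it block of order $m$} by
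\begin{equation}
\label{eq:block}
{\mathcal B}_A(T,m)={\rm span}\{q\cdot\wick{r_{j_1}\cdots r_{j_m}}\ \mid\ j_1,\dots,j_m\in T,\ q\in\cP(A),\ \deg q\le D-m\}.
\end{equation}
It is a subspace of $\cP(A\cup T)$.

In a linear model, a small residual can be a sum of large terms that nearly cancel, and then no single move helps. The next lemma excludes such cancellation for every $A\supseteq J$ and every $\bS$.

\begin{lem}
\label{lem:decomposition}
(No cancellation). Assume Condition~\ref{cond:main}. Let $A\supseteq J$, $e^2=\cE(A)$, $0<\eta\le1$, and $\Lambda^2=D\kappa s/\eta^2$. There are $h\in\cP(A)$ and $g_{T,m}\in{\mathcal B}_A(T,m)$, with $T\subseteq S$, such that
$$\Big\|f-h-\sum_{T,m}g_{T,m}\Big\|\le2\eta e,\qquad\sum_T\|g_{T,m}\|\le\Lambda^me\quad(m=1,\dots,D).$$
If $e^2\le\eta^2\theta/D^3$, then we can take $g_{T,m}=0$ for all $m\ge2$.
\end{lem}

\subsection{Computation}
\label{subsec:computation}

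The last $n$ observations are used only to estimate $\bS$. Let ${\bf Z}\in\mathbb{R}^{n\times p}$ have rows $n^{-1/2}\bx_i^\top$, $i>n$, and let $\hat\bS={\bf Z}^\top{\bf Z}$. A subscript $*$ marks a quantity computed under ${\cal N}({\bm 0},\hat\bS)$. In the algorithm, the blocks~\eqref{eq:block} are formed under this distribution. Put $k=s-d$. One round updates a set $A\supseteq J$ in two stages.

The {\it penalization stage} gives a block of order $m$ the price
$$\pi_m=s^{D-m}+\log p,$$
which accounts for its dimension and for the number of candidates. It starts from $\cP(A)$ and repeatedly adds the block with the largest decrease of $\RSS$ per unit price. The set $A$ that defines the blocks stays fixed. The stage stops when the best ratio is at most $\lambda$, or when the total price has reached a budget $N$. Let $\hat g$ be the resulting least squares fit. This is a local search for the $L_0$ criterion $\RSS+\lambda\times(\mbox{total price})$.

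The {\it screening stage} brings the number of variables back to order $s$. It may choose variables that do not appear in $\hat g$. It relies on the following lemma.

\begin{lem}
\label{lem:volume}
Let ${\bm b}_1,\dots,{\bm b}_M\in\mathbb{R}^n$, let $U$ be a subspace of dimension at most $k$, and let $k'\ge k$. In $M(n+k')^{O(1)}$ operations, an exchange search finds a set $I$ with $|I|\le k'$ such that
$$\dist({\bm b}_j,{\rm span}\{{\bm b}_i:i\in I\})\le{2(k'+1)\over k'+1-k}\,\dist({\bm b}_j,U)\qquad\mbox{for all }j.$$
\end{lem}

Let ${\bf Z}_J$ be obtained by projecting the columns of ${\bf Z}$ on the orthogonal complement of the columns in $J$. Let $U$ be the span of $k$ leading eigenvectors of ${\bf Z}_J\bG_*(\hat g){\bf Z}_J^\top$, and let ${\bf P}_U$ be the projection on $U$. For each set $T$ of at most $t$ variables, take an orthonormal eigenbasis of the $T\times T$ submatrix of ${\bf Z}_J^\top({\bf I}-{\bf P}_U){\bf Z}_J$. Pad each basis vector ${\bm v}$ with zeros, and put ${\bf Z}_J{\bm v}$ on a list. If $t=1$, then the list is simply the columns of ${\bf Z}_J$. We apply Lemma~\ref{lem:volume} to the list with $k'=2k$. The new $A$ is the union of $J$ and the sets $T$ of the selected vectors, so that $|A|\le2ts$.

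\begin{algorithm}
\caption{\label{alg:main} Penalized forward search with volume screening}
\begin{algorithmic}[1]
\Statex{{\bf Input}: the data, and $s$, $t$, $d$, $\lambda$, $N$, $R$}
\Statex{{\bf Output}: a set $\hat A$ and a fitted polynomial $\hat f$}
\For{every set $J$ of $d$ variables}
\State{Set $A\leftarrow J$}
\For{$R$ rounds}
\State{Penalization stage: compute $\hat g$ from $A$}
\State{Screening stage: compute the new $A$ from $\hat g$}
\EndFor
\EndFor
\State{Among the final sets $A$, let $\hat A$ minimize $\RSS(\cP(A))$}
\State{Let $\hat f$ be the least squares fit in $\cP(\hat A)$}
\end{algorithmic}
\end{algorithm}

\subsection{Tuning Parameters}
\label{subsec:tuning}

The tuning parameters have closed forms:
\begin{equation}
\label{eq:tuning}
\lambda={C_0\sigma^2\over n},\qquad N=C_1\kappa^{2D+1}s^D\log p,\qquad R\ge2\log_2\Big(n+{n\|f\|^2\over\sigma^2}\Big)+3 .
\end{equation}
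The constants $C_0$ and $C_1$ depend only on $D$ and $t$. We treat $s$, $t$, $d$, $\kappa$, and $\sigma$ as known. A large signal-to-noise ratio affects only the number of rounds, and only through its logarithm.

\section{Theoretical Properties}
\label{sec:theory}

We count arithmetic operations, and we charge $n^{O(1)}$ operations for the eigendecomposition of an $n\times n$ matrix. Let
$$\nu=s^D+s\log p,\qquad\psi_1=\kappa^{2D+2}\,{\sigma^2s^D\log p\over n},\qquad\psi_2=\kappa^4\,{\sigma^2\nu\over n}.$$

\begin{thm}
\label{thm:main}
(Estimation and selection for every covariance matrix). Assume~\eqref{eq:model}, Condition~\ref{cond:main}, and~\eqref{eq:tuning}. Suppose that $n\ge C\{N+(s\log p)^2\}$ if $D=2$, or $n\ge C\{N^2+(s\log p)^D\}$ if $D\ge3$. Then Algorithm~\ref{alg:main} uses $Rp^{d+tD}n^{O(1)}$ operations, and the following hold with probability at least $1-1/p$.
\begin{itemize}
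\item[(i)] $|\hat A|\le2ts$ and $\|\hat f-f\|^2\le C\psi_1$.
\item[(ii)] If $\theta\ge C\kappa\psi_1$, then $\|\hat f-f\|^2\le C\psi_2$.
\item[(iii)] If $t=1$ and the last round uses $k'=k$, then $|\hat A|\le s$, and the error bounds in (i) and (ii) hold with an additional factor $s^2$.
\end{itemize}
\end{thm}

Exact selection needs identifiability. Let
$$\delta=\min\{\cE(A):|A|\le s,\ A\ne S\},\qquad\omega=\min_{j\notin S}{\var(x_j\,|\,S)\over\var(x_j)} .$$
If $\delta=0$, then another set of at most $s$ variables gives the same distribution of the data. For each monomial with a nonzero coefficient in $f$, consider the squared distance from $f$ to the span of the other monomials of $\cP(S)$. Let $\delta'$ be the smallest of these squared distances.

\begin{cor}
\label{cor:selection}
(Exact selection). Assume the setting of Theorem~\ref{thm:main}(iii). Let $\psi=\psi_2$ if $\theta\ge C\kappa\psi_1$, and let $\psi=\psi_1$ otherwise. If $\delta>Cs^2\psi$, then with probability at least $1-1/p$:
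\begin{itemize}
\item[(a)] $\hat A=S$, and $\hat A$ is the unique global minimizer of $\RSS(\cP(A))$ over $|A|\le s$.
\item[(b)] If also $\delta'>5\lambda\nu$, then the monomials of $f$ are exactly those whose removal from $\cP(\hat A)$ increases $\RSS$ by more than $\lambda\nu$.
\end{itemize}
If $d=0$ and the active variables are linearly independent, then $\delta\ge\theta\omega/D$.
\end{cor}

The quantity $\omega$ looks at one inactive variable at a time. It can be bounded away from zero when the inactive variables satisfy exact linear relations, and even when pairs of them span active variables. In these cases the smallest sparse eigenvalue of $\bS$ is zero.

The next theorem shows that $\psi_2$ is the minimax rate when $\kappa$ is bounded, however strong the signal is.

\begin{thm}
\label{thm:minimax}
(Minimax lower bound). Let $s\ge4D$ be even, $p\ge2s$, and $\theta_0\ge\sigma^2s^D/n$. For every estimator $\tilde f$, there is a model~\eqref{eq:model} that satisfies Condition~\ref{cond:main} with parameters $(1,0,9)$ and has $\theta\ge\theta_0$, such that ${\rm Pr}(\|\tilde f-f\|^2\ge c\sigma^2\nu/n)\ge c$.
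\end{thm}

We next consider the running time. Call a randomized algorithm a {\it selector} for a class of models if, given $s$, $\sigma$, and as many observations as it requests, it returns with probability at least $2/3$ a set $A$ with $|A|\le s$ and $\cE(A)\le\sigma^2$. Theorem~\ref{thm:main}(iii) gives this accuracy with $n$ polynomial in $s$, $\kappa$, and $\log p$. In the next theorem, observations are supplied to polynomially many bits. The randomized exponential time hypothesis (ETH) states that, for some $a>0$, no randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{av})$.

\begin{thm}
\label{thm:hardness}
(Computational lower bounds). Consider models~\eqref{eq:quadratic} without main effects.
\begin{itemize}
\item[(a)] Under the randomized ETH, for no function $F$ is there a selector with running time $F(d)(p+\|f\|)^{o(d)}$ for the models that satisfy Condition~\ref{cond:main} with parameters $(1,d,1)$. This holds even if $s=d+2$, $\sigma=1/5$, and the active variables are independent.
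\item[(b)] Unless ${\rm NP}\subseteq{\rm BPP}$, there is no selector with running time polynomial in $p$, $\|f\|$, and $1/\sigma$ for the models that satisfy Condition~\ref{cond:main} with parameters $(2,0,\kappa_0)$, where $\kappa_0$ is an absolute constant.
\end{itemize}
\end{thm}

Thus, under these hypotheses, Theorem~\ref{thm:main}(iii) needs both an exponent that grows linearly with $d$ and the restriction $t=1$.

Finally, we return to the question of~\cite{zhang2024}: when is an arbitrary local solution good enough? Call $A$ a {\it $\rho$-local solution} if
\begin{equation}
\label{eq:criterion}
\RSS(\cP(A))+\lambda|A|
\end{equation}
cannot be decreased by adding at most $\rho$ variables or by deleting at most $\rho$ variables. In the last two theorems, $\lambda>0$ is not tied to~\eqref{eq:tuning}. Let $\hat f_A$ be the least squares fit in $\cP(A)$. Let $\kappa_t$ be the smallest $\kappa$ for which Condition~\ref{cond:main} holds with parameters $(t,0,\kappa)$, with $\kappa_t=\infty$ if there is none.

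\begin{thm}
\label{thm:local}
(All sparse local solutions). Assume~\eqref{eq:model}, $\kappa_t<\infty$, $\rho\ge tD$, $K\ge s$, and $n\ge C(K\log p)^D$. With probability at least $1-1/p$, for every $\lambda>0$, every $\rho$-local solution $A$ with $|A|\le K$ satisfies
$$\|\hat f_A-f\|^2\le C\Big\{(\kappa_ts)^D\lambda+{\sigma^2(K^D+K\log p)\over n}\Big\}.$$
\end{thm}

\begin{thm}
\label{thm:converse}
(Converse). Fix $\sigma$, $\rho\ge1$, a nonconstant $f$, and a nonsingular covariance matrix of its active variables. Let $n\rightarrow\infty$, $\lambda\rightarrow0$, and $n\lambda\rightarrow\infty$. For each $n$, one can add a set $A$ of at most $s$ inactive variables, jointly normal with the active ones, such that $A$ is a $\rho$-local solution with probability tending to one and, for large $n$,
$$\|\hat f_A-f\|^2\ge\left\{\begin{array}{ll}\lambda\sqrt{\kappa_\rho/s}\,/64,&\kappa_\rho<\infty,\\ c'\sqrt\lambda,&\kappa_\rho=\infty,\end{array}\right.$$
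where $c'>0$ does not depend on $n$.
\end{thm}

For a fixed $f$, the error of sparse local solutions is therefore of order $\lambda$, apart from the estimation term, on every design if the range of $\bG$ is spanned by vectors with at most $\rho/D$ nonzero entries. It can be of order $\sqrt\lambda$ if the range is not spanned by vectors with at most $\rho$ nonzero entries.

\section{Examples}
\label{sec:examples}

For the model~\eqref{eq:quadratic}, let ${\bf B}$ be the symmetric $s\times s$ matrix of the $\beta_{jl}$ with zero diagonal. Let $\bS_{SS}$ be the covariance matrix of the active variables, and suppose that its eigenvalues lie in $[a,b]$ with $a>0$. The $S\times S$ block of $\bG$ is ${\bm\beta}{\bm\beta}^\top+{\bf B}\bS_{SS}{\bf B}$.

If ${\bf B}$ is nonsingular, with smallest singular value $\sigma_{\min}({\bf B})$, then Condition~\ref{cond:main} holds with $t=1$, $d=0$,
$$\kappa={\|{\bm\beta}\|_2^2+b\|{\bf B}\|_{op}^2\over a\,\sigma_{\min}^2({\bf B})},\qquad\theta\ge a^2\sigma_{\min}^2({\bf B}).$$
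The interaction graph may be sparse or dense, and the main effects may vanish. If ${\bm\beta}={\bm 0}$ and every variable has at most $t$ partners, then the columns of $\sqrt a\,{\bf B}$ show that the condition holds with $(t,0,b/a)$, whatever the rank of ${\bf B}$.

Suppose that vertex-disjoint edges and cycles of the interaction graph cover all but $d$ active variables. Then the condition holds with $(1,d,\kappa)$ and a finite $\kappa$ for almost all coefficients. To see this, replace each even cycle by a matching. Put weight one on the edges of the cover and zero elsewhere. An edge has determinant $-1$ and an odd cycle has determinant $2$. Hence the principal minor of ${\bf B}$ on the covered variables is a nonzero polynomial in the coefficients.

The normal simulation model of~\cite{zhang2024} has the interactions $(1,4)$, $(1,5)$, and $(5,6)$. They form a path with a perfect matching. Its Case (c), which has no main effects, has $d=0$. In its Cases (a) and (b), the variables $x_2$ and $x_3$ have main effects only, and $d=1$.

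Some assumption on the distribution of $\bx$ is needed. Let $z_j$ be arbitrary centered variables with positive finite variances, and let $\xi_j$ be independent random signs. Put $x_{2j-1}=\xi_jz_j$ and $x_{2j}=\xi_j$. The model $\sum_j\beta_jx_{2j-1}x_{2j}$ has a diagonal $\bG$, but it equals $\sum_j\beta_jz_j$, an arbitrary sparse linear model.

\section{Conclusion}
\label{sec:conclusion}

For normal variables, the computational difficulty of subset selection depends on the partial derivatives of the regression function as well as on the design. The linear model is the extreme case, in which all derivatives are proportional. When they are far from collinear and the signal is not too weak, two local searches attain the rate of the global $L_0$ solution, whatever the correlations of the inactive variables. We do not claim that the powers of $\kappa$, the factor $s^2$ in Theorem~\ref{thm:main}(iii), or the signal condition are optimal. Non-normal responses and numerical performance remain to be studied.

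\appendix
\section{Proofs}
\label{sec:proofs}

\noindent
{\bf Proof of Lemma~\ref{lem:poincare}.} Write $\bx={\bf W}^\top{\bm z}$, where ${\bm z}$ is standard normal and ${\bf W}^\top{\bf W}=\bS$. Identify the form ${\bm u}^\top\bx$ with the vector ${\bf W}{\bm u}$, and let ${\bf P}$ be the projection on $V^\perp$. Then $\bS_{|V}={\bf W}^\top{\bf P}{\bf W}$ and $\nabla_zq={\bf W}\nabla q$.

Expand $q$ in products of Hermite polynomials, using orthonormal bases of $V$ and $V^\perp$. Let $q_m$ collect the terms of total degree $m$ in the coordinates of $V^\perp$. The $q_m$ are orthogonal, and $q_0=\E(q|V)$. The normalized Hermite polynomials satisfy $H_j'=\sqrt jH_{j-1}$. Therefore
\begin{equation}
\label{eq:hermite}
\begin{split}
\tr\{\bG(q)\bS_{|V}\}=\E\|{\bf P}\nabla_zq\|_2^2&=\sum_{m=1}^Dm\|q_m\|^2,\\
\E\|{\bf P}(\nabla_z^2q){\bf P}\|_F^2&=\sum_{m=2}^Dm(m-1)\|q_m\|^2 .
\end{split}
\end{equation}
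The first line gives~\eqref{eq:poincare}. If $V\supseteq J$, then the rows and columns of $\bS_{|V}$ in $J$ vanish, so $\tr(\bG\bS_{|V})=\tr(\bG_{-J}\bS_{|V})$. Since ${\bm u}^\top\bS_{|V}{\bm u}=\var({\bm u}^\top\bx|V)$, Condition~\ref{cond:main} gives~\eqref{eq:linearization}. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:decomposition}.} We may assume $e>0$. Let $V$ be the span of $A$, and let $a_i={\bm u}_i^\top\bx-\E({\bm u}_i^\top\bx|V)$. By~\eqref{eq:linearization}, $\sum_i\|a_i\|^2\le De^2$. The $a_i$ span a space of dimension at most $s$. Take a singular value decomposition $a_i=\sum_l\sigma_lv_{il}w_l$ with at most $s$ terms, where the forms $w_l$ are orthonormal and the vectors $(v_{il})_i$ are orthonormal. Let $\tau^2=\eta^2e^2/(\kappa s)$, and let $W$ be the span of the $w_l$ with $\sigma_l\ge\tau$. By~\eqref{eq:linearization},
$$\cE(V\oplus W)\le\kappa\sum_{\sigma_l<\tau}\sigma_l^2\le\eta^2e^2 .$$

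Let $f=\sum_mf_m$ be the expansion in the previous proof. Put $h=f_0$ and $g_m=\E(f_m|V\oplus W)$. Then $\|f-h-\sum_{m\ge1}g_m\|\le\eta e$ and $\|g_m\|\le\|f_m\|\le e$. We can write
$$g_m=\sum_{L=(l_1,\dots,l_m)}q_L\,\wick{w_{l_1}\cdots w_{l_m}},$$
where all the $w_{l}$ in the sum lie in $W$, and the $q_L\in\cP(A)$ have degree at most $D-m$ and are symmetric in $L$.

The Wick product is multilinear. The inner product of two Wick products of order $m$ is the permanent of the matrix of inner products of their factors~\cite[Theorem 3.9]{janson1997}. Also, $V$ and $V^\perp$ are independent. Hence $\|g_m\|^2=m!\sum_L\|q_L\|^2$. Substituting $w_l=\sigma_l^{-1}\sum_iv_{il}a_i$ gives
$$g_m=\sum_{I=(i_1,\dots,i_m)}\tilde q_I\,\wick{a_{i_1}\cdots a_{i_m}},\qquad\sum_I\|\tilde q_I\|^2=\sum_L{\|q_L\|^2\over\sigma_{l_1}^2\cdots\sigma_{l_m}^2}\le{e^2\over m!\,\tau^{2m}} .$$
The term with index $I$ has norm at most $\sqrt{m!}\,\|\tilde q_I\|\|a_{i_1}\|\cdots\|a_{i_m}\|$. By the Cauchy--Schwarz inequality, these norms sum to at most $e\tau^{-m}(\sum_i\|a_i\|^2)^{m/2}\le\Lambda^me$. The term lies in ${\mathcal B}_A(T,m)$, where $T$ is the union of the supports of ${\bm u}_{i_1},\dots,{\bm u}_{i_m}$. Grouping the terms by $T$ proves the first claim, with error $\eta e$.

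For the second claim, use the notation of the previous proof. Let ${\bf P}'$ be the projection on $J^\perp$, and let ${\bf M}={\bf P}'{\bf W}\bG{\bf W}^\top{\bf P}'$. The nonzero eigenvalues of ${\bf M}$ are those of $\bS_{|J}\bG$. Let ${\bf Q}$ be the projection on the range of ${\bf M}$. Since ${\bf P}{\bf P}'={\bf P}$,
$$\theta\|{\bf P}{\bf Q}\|_{op}^2\le\tr({\bf P}{\bf M})=\tr(\bG\bS_{|V})\le De^2 .$$
The vector ${\bf P}'\nabla_zf$ always lies in the range of ${\bf M}$. Thus ${\bf P}\nabla_zf={\bf P}{\bf Q}\nabla_zf$, and so ${\bf P}\nabla_z^2f={\bf P}{\bf Q}\nabla_z^2f$. Apply~\eqref{eq:poincare} with the zero space to each coordinate of ${\bf P}\nabla_zf$. This gives $\E\|(\nabla_z^2f){\bf P}\|_F^2\le D\,\E\|{\bf P}\nabla_zf\|_2^2\le D^2e^2$. By~\eqref{eq:hermite},
$$\sum_{m\ge2}\|g_m\|^2\le\sum_{m\ge2}\|f_m\|^2\le\|{\bf P}{\bf Q}\|_{op}^2\,D^2e^2\le{D^3e^4\over\theta}\le\eta^2e^2 .$$
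The $g_m$ are orthogonal, so dropping those with $m\ge2$ adds at most $\eta e$ to the error. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:volume}.} Suppose first that no ${\bm b}_j$ lies in $U$. Rescale so that $\dist({\bm b}_j,U)=1$ for all $j$. If the vectors span at most $k'$ dimensions, then select a basis. Otherwise, select $k'$ vectors greedily, each time taking one farthest from the span of those already selected. The volume of their parallelepiped is at least $1/k'!$ times the maximum over all $k'$-subsets~\cite{civril2009}. Then exchange one selected vector for one unselected vector as long as this more than doubles the volume. There are at most $\log_2k'!$ exchanges. Let $I$ be the final set.

Let ${\bm b}_j$ have distance $\Delta>0$ from the selected span. Let ${\bf M}$ be the Gram matrix of the $k'+1$ vectors in $I'=I\cup\{j\}$. For $i\in I'$,
$$({\bf M}^{-1})_{ii}={{\rm vol}^2(I'\setminus\{i\})\over{\rm vol}^2(I')}\le{4\,{\rm vol}^2(I)\over{\rm vol}^2(I')}={4\over\Delta^2}.$$
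By the Eckart--Young theorem, the $k'+1-k$ smallest eigenvalues of ${\bf M}$ sum to at most $\sum_{i\in I'}\dist^2({\bm b}_i,U)=k'+1$. The inequality between the harmonic and arithmetic means gives
$${(k'+1-k)^2\over k'+1}\le\tr({\bf M}^{-1})\le{4(k'+1)\over\Delta^2},$$
which is the claim.

In general, first select a basis of the span of those ${\bm b}_j$ that lie in $U$, say $k_0$ vectors. Project $U$ and the vectors outside $U$ on the orthogonal complement of this span. The distances to $U$ do not change. Apply the first case with $k-k_0$ and $k'-k_0$. \qed

\medskip
The remaining proofs use a concentration lemma. Recall that a polynomial $q$ of degree at most $D$ in normal variables satisfies $\E q^4\le9^D\|q\|^4$, and $\E\exp\{a(|q|/\|q\|)^{2/D}\}\le2$ for some $a=a(D)>0$~\cite[Chapters 5 and 6]{janson1997}.

\begin{lem}
\label{lem:concentration}
Let ${\mathcal M}$ be a fixed space of polynomials of degree at most $D$, with dimension $M$. Let ${\bf P}_{\mathcal M}$ be the least squares projection on ${\mathcal M}$.
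\begin{itemize}
\item[(a)] ${\rm Pr}\{\|{\bf P}_{\mathcal M}\epsilon\|_n^2>\sigma^2(2M+3u)/n\}\le\exp(-u)$ for $u>0$.
\item[(b)] If $n\ge CM$, then $\|q\|_n^2\ge\|q\|^2/2$ for all $q\in{\mathcal M}$, with probability at least $1-2\exp(-cn)$.
\item[(c)] For a fixed $q\in{\mathcal M}$, ${\rm Pr}(\|q\|_n>C\|q\|)\le C\exp(-cn^{1/D})$.
\end{itemize}
\end{lem}

\noindent
{\bf Proof of Lemma~\ref{lem:concentration}.} Part (a) is the usual $\chi^2$ tail bound, applied given the explanatory variables.

For (b), we use Theorem 1.1 of~\cite{oliveira2016}. If a random vector ${\bm\xi}\in\mathbb{R}^M$ satisfies $\{\E({\bm v}^\top{\bm\xi})^4\}^{1/2}\le h\,\E({\bm v}^\top{\bm\xi})^2$ for all ${\bm v}$, and $n\ge Ch^2(M+u)$, then its sample second-moment matrix dominates half of the population matrix with probability at least $1-2\exp(-u)$. Apply this to a basis of ${\mathcal M}$, with $h=3^D$.

For (c), let $Y_i=q(\bx_i)^2/\|q\|^2$. Then ${\rm Pr}(\max_iY_i>n)\le2n\exp(-an^{1/D})$. Let $Y_i'=Y_iI(Y_i\le n)$ and $b=an^{1/D-1}/2$, so that $bY_i'\le aY_i^{1/D}/2$. Then
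$$\E\exp(bY_i')\le1+b\,\E\{Y_i\exp(aY_i^{1/D}/2)\}\le\exp(Cb).$$
By the Markov inequality, ${\rm Pr}\{\sum_iY_i'>(C+1)n\}\le\exp(-bn)$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:main}.} There are at most $p^d$ sets $J$. A penalization stage has at most $N+1$ steps, and each step examines $O(p^{tD})$ blocks. The fit $\hat g$ involves at most $n$ variables, so $\bG_*(\hat g)$ is computed from $n^{O(1)}$ normal moments. The list in the screening stage has $O(p^t)$ vectors. This gives the operation count.

Let $\eta^2=c_0/\kappa$, with a small $c_0$ to be chosen in Step 4. In Steps 1--3, the constants in the error bounds do not depend on $c_0$ or $C_1$. Only the required sample size does. We write $|q|$ and $|q|_*$ for the standard deviations of $q$ under ${\cal N}({\bm 0},\bS)$ and ${\cal N}({\bm 0},\hat\bS)$.

{\it Step 1: four events.} Let $K=CN/\log p$, with $C$ so large that each space in~\eqref{eq:spaces} below involves at most $K$ variables. The first event is:

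\smallskip
(E1) $c|q|\le|q|_*\le C|q|$ for all $q$ of degree at most $D$ in at most $K$ variables. If the degree is at most $D-1$, then also $c\|q\|\le\|q\|_*\le C\|q\|$.
\smallskip

For each set of at most $K$ variables, choose an orthonormal basis of their span. Let ${\bf I}+{\bf E}$ be its covariance matrix under $\hat\bS$. For one set and $K+u\le n$, we have $\|{\bf E}\|_{op}\le C\sqrt{(K+u)/n}$ with probability at least $1-2\exp(-u)$~\cite[Theorem 4.6.1]{vershynin2018}. Hence $\|{\bf E}\|_{op}\le C\sqrt{K\log p/n}$ for all the sets, with probability at least $1-1/(4p)$.

If $D=2$, then $\|{\bf E}\|_{op}\le1/2$. Under ${\bm z}\sim{\cal N}({\bm 0},{\bm\Gamma})$, the variance of ${\bm b}^\top{\bm z}+{\bm z}^\top{\bf M}{\bm z}$ with symmetric ${\bf M}$ is ${\bm b}^\top{\bm\Gamma}{\bm b}+2\tr({\bf M}{\bm\Gamma}{\bf M}{\bm\Gamma})$. This is monotone in ${\bm\Gamma}$, and (E1) follows.

If $D\ge3$, then $\|{\bf E}\|_F\le\sqrt K\|{\bf E}\|_{op}\le1/4$. The density of ${\cal N}({\bm 0},{\bf I}+{\bf E})$ with respect to ${\cal N}({\bm 0},{\bf I})$ has second moment $\det({\bf I}-{\bf E}^2)^{-1/2}\le2$. The same bound holds in the other direction, because $\|({\bf I}+{\bf E})^{-1}-{\bf I}\|_F\le1/3$. By the Cauchy--Schwarz inequality and $\E q^4\le9^D\|q\|^4$, the norms $\|q\|$ and $\|q\|_*$ are comparable. Minimizing over an additive constant gives (E1).

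On (E1), we have $c\bG\preceq\bG_*\preceq C\bG$, and the $S\times S$ blocks of $\bS_{|J}$ and $\hat\bS_{|J}$ are comparable in the same sense. After a rescaling of the ${\bm u}_i$, Condition~\ref{cond:main} therefore holds under $\hat\bS$ with $C\kappa$ in place of $\kappa$. By the Courant--Fischer theorem, $\theta_*\ge c\theta$.

Now condition on the last $n$ observations, so that the blocks are fixed. For $|A|\le2ts$ and a collection ${\mathcal C}$ of blocks for $A$ with total price $\pi({\mathcal C})\le2N$, let
\begin{equation}
\label{eq:spaces}
{\mathcal M}(A,{\mathcal C})=\cP(A\cup S)+\sum_{{\mathcal B}\in{\mathcal C}}{\mathcal B}.
\end{equation}
Its dimension is at most $C\{s^D+\pi({\mathcal C})\}$. There are at most $p^{C(s+j)}$ pairs $(A,{\mathcal C})$ with $j$ blocks, and these have $\pi({\mathcal C})\ge j\log p$. Apply Lemma~\ref{lem:concentration}(a) with $u=C\{\nu+\pi({\mathcal C})\}$, and apply Lemma~\ref{lem:concentration}(b). If $C_0$ is large enough, then each of the following holds for all the spaces~\eqref{eq:spaces} with probability at least $1-1/(4p)$:

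\smallskip
(E2) $\|{\bf P}_{\mathcal M}\epsilon\|_n^2\le\lambda\{\nu+\pi({\mathcal C})\}/4$.

(E3) $\|q\|^2\le2\|q\|_n^2$ for all $q\in{\mathcal M}$.
\smallskip

From now on, $J$ is the set in Condition~\ref{cond:main}. For each $A\supseteq J$ with $|A|\le2ts$, fix a decomposition from Lemma~\ref{lem:decomposition} under $\hat\bS$. Use only blocks of order one whenever the lemma allows it. Consider the polynomials $g_{T,m}$, $f-h-\sum g_{T,m}$, and $f-\E(f|A)$. There are at most $p^{Cs}$ of them in total. By Lemma~\ref{lem:concentration}(c) and $n\ge C(s\log p)^D$, with probability at least $1-1/(4p)$:

\smallskip
(E4) $\|q-\E q\|_n\le C|q|$ for each of these polynomials.
\smallskip

The rest of the proof is deterministic on (E1)--(E4).

{\it Step 2: the penalization stage.} Let $A$ be the current set, and let $e^2=\cE_*(A)$. Put $\bar g_{T,m}=g_{T,m}-\E g_{T,m}$. Let $g=\bar h+\sum\bar g_{T,m}$, where $\bar h\in\cP(A)$ differs from $h$ by the constant that makes $\E(f-g)=0$. By (E4), (E1), and Lemma~\ref{lem:decomposition},
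\begin{equation}
\label{eq:comparison}
\|f-g\|_n\le C\eta e,\qquad\Omega:=\sum_{T,m}\sqrt{\pi_m}\,\|\bar g_{T,m}\|_n\le\sqrt Q\,e .
\end{equation}
Here $\Lambda^2\le C\kappa^2s/c_0$, so we can always take $Q=Q_1=Cc_0^{-D}\kappa^{2D}s^D\log p$. If $e^2\le\eta^2\theta_*/D^3$, then we can take $Q=Q_2=Cc_0^{-1}\kappa^2\nu$. We may assume $\nu\le Q_2\le Q_1$. Once $c_0$ is fixed, we choose $C_1$ so that $N\ge Q_1/\eta^2$.

Let $\hat g_i$ be the fit after $i$ steps, $\Pi_i$ the price paid, and $\mu_i$ the best ratio of decrease to price at that time. Put $\Delta_i=\|y-\hat g_i\|_n^2-\|y-g\|_n^2$. The residual $y-\hat g_i$ is orthogonal to $\hat g_i$ and to $\cP(A)$. Its inner product with $\bar g_{T,m}$ is at most $\sqrt{\mu_i\pi_m}\,\|\bar g_{T,m}\|_n$. Hence
\begin{equation}
\label{eq:greedy}
\Delta_i\le2\langle y-\hat g_i,g-\hat g_i\rangle_n\le2\Omega\sqrt{\mu_i}.
\end{equation}
We have $\Delta_{i+1}=\Delta_i-\mu_i(\Pi_{i+1}-\Pi_i)$, and a step is taken only if $\mu_i>\lambda$. Thus $\Delta_i+\lambda\Pi_i$ decreases. We claim that its final value satisfies
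\begin{equation}
\label{eq:final value}
\Delta+\lambda\Pi\le5\Omega\sqrt\lambda+4\Omega^2/N+\lambda\nu .
\end{equation}
This is clear from~\eqref{eq:greedy} if $\Omega=0$. Let $\Omega>0$. As long as $\Delta_{i+1}>0$,
$${1\over\Delta_{i+1}}-{1\over\Delta_i}\ge{\mu_i(\Pi_{i+1}-\Pi_i)\over\Delta_i^2}\ge{\Pi_{i+1}-\Pi_i\over4\Omega^2}.$$
So $\Delta_i\le4\Omega^2/\Pi_i$ for $i\ge1$. Let $b=\min(\Omega/\sqrt\lambda,N)$. If the stage ends with $\Pi<b$, then it ends because the best ratio is at most $\lambda$, and~\eqref{eq:greedy} gives $\Delta+\lambda\Pi\le3\Omega\sqrt\lambda$. Otherwise, take the first $i$ with $\Pi_i\ge b$. No block costs more than $\nu$, so $\Delta_i+\lambda\Pi_i\le4\Omega^2/b+\lambda(b+\nu)$. This proves~\eqref{eq:final value}.

The final price is at most $N+\nu\le2N$. Thus $\hat g$, $g$, and $f$ lie in one space~\eqref{eq:spaces}. By (E2),
$$\begin{aligned}
\|\hat g-f\|_n^2&=\|g-f\|_n^2+\Delta+2\langle\epsilon,\hat g-g\rangle_n\\
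&\le\|g-f\|_n^2+\Delta+\lambda(\nu+\Pi)+\|\hat g-g\|_n^2/4 .
\end{aligned}$$
Since $\|\hat g-g\|_n^2\le2\|\hat g-f\|_n^2+2\|g-f\|_n^2$, we obtain
$$\|\hat g-f\|_n^2\le3\|g-f\|_n^2+2(\Delta+\lambda\Pi)+2\lambda\nu .$$
We have $\Omega\sqrt\lambda\le\eta^2e^2+Q\lambda/\eta^2$ and $\Omega^2/N\le\eta^2e^2$. With~\eqref{eq:comparison},~\eqref{eq:final value}, (E3), and (E1), this gives
\begin{equation}
\label{eq:after penalization}
|\hat g-f|_*^2\le C(\eta^2e^2+Q\lambda/\eta^2).
\end{equation}

{\it Step 3: the screening stage.} For a subspace $U'\subseteq\mathbb{R}^n$, define a seminorm by
$$[q]_{U'}^2=\E_*\|({\bf I}-{\bf P}_{U'}){\bf Z}_J\nabla q\|_2^2=\tr\{({\bf I}-{\bf P}_{U'}){\bf Z}_J\bG_*(q){\bf Z}_J^\top\}.$$
By~\eqref{eq:poincare}, $[q]_{U'}^2\le D|q|_*^2$. Let $U_0$ be the span of the columns of ${\bf Z}_J$ in $S\setminus J$. Then $\dim U_0\le k$ and $[f]_{U_0}=0$. The space $U$ minimizes $[\hat g]_{U'}$ over $\dim U'\le k$. Therefore
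$$[f]_U\le[\hat g]_U+\sqrt D\,|\hat g-f|_*\le[\hat g]_{U_0}+\sqrt D\,|\hat g-f|_*\le2\sqrt D\,|\hat g-f|_* .$$
The columns of ${\bf Z}_J$ in $J$ vanish, so Condition~\ref{cond:main} under $\hat\bS$ gives $\sum_i\dist^2({\bf Z}_J{\bm u}_i,U)\le[f]_U^2$.

Let $A'$ be the new set, and let $\gamma=2(k'+1)/(k'+1-k)$. Each ${\bf Z}_J{\bm u}_i$ is a combination of at most $t$ listed vectors whose components in $U^\perp$ are mutually orthogonal. By Lemma~\ref{lem:volume} and the Cauchy--Schwarz inequality,
$$\var_*({\bm u}_i^\top\bx\,|\,A')\le t\gamma^2\dist^2({\bf Z}_J{\bm u}_i,U).$$
Now~\eqref{eq:linearization} under $\hat\bS$ and~\eqref{eq:after penalization} give
\begin{equation}
\label{eq:one round}
\cE_*(A')\le C\kappa\gamma^2|\hat g-f|_*^2\le C\gamma^2\{c_0\cE_*(A)+\kappa^2Q\lambda/c_0\}.
\end{equation}

{\it Step 4: the rounds.} If $k'=2k$, then $\gamma\le4$. Fix $c_0$ so that the coefficient of $\cE_*(A)$ in~\eqref{eq:one round} is at most $1/2$ in this case. With $Q=Q_1$, every such round satisfies
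$$\cE_*(A')\le\cE_*(A)/2+C\psi_1 .$$
Initially $\cE_*(J)\le C\|f\|^2$. Hence $\cE_*(A)\le C\psi_1$ after $\lceil\log_2(n+n\|f\|^2/\sigma^2)\rceil$ rounds, and this bound persists.

If $\theta\ge C\kappa\psi_1$ with $C$ large, then $Q=Q_2$ is available in all later rounds, so that $\cE_*(A')\le\cE_*(A)/2+C\psi_2$. Since $\psi_1\le n\psi_2$, another $\lceil\log_2n\rceil$ rounds give $\cE_*(A)\le C\psi_2$.

Let $\psi$ be $\psi_1$ in case (i) and $\psi_2$ in case (ii). By~\eqref{eq:tuning}, we have $\cE_*(A)\le C\psi$ before the last round. By~\eqref{eq:one round} and (E1), the final set $A_J$ satisfies $\cE(A_J)\le C\gamma^2\psi$. Here $\gamma\le4$ in (i) and (ii). In (iii), $\gamma\le2(s+1)$, and every final set has at most $d+k=s$ variables.

{\it Step 5: the final fit.} Let $h=\E(f|A_J)$. By the choice of $\hat A$, we have $\|y-\hat f\|_n\le\|y-h\|_n$. By (E2) with ${\mathcal C}=\emptyset$,
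$$\|\hat f-f\|_n^2-\|h-f\|_n^2\le\sqrt{\lambda\nu}\,(\|\hat f-f\|_n+\|h-f\|_n).$$
Thus $\|\hat f-f\|_n\le\|h-f\|_n+\sqrt{\lambda\nu}$. By (E3) and (E4), $\|\hat f-f\|^2\le C\{\cE(A_J)+\lambda\nu\}\le C\gamma^2\psi$. \qed

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:selection}.} We work on (E1)--(E4). Since $|\hat A|\le s$ and $\cE(\hat A)\le\|\hat f-f\|^2<\delta$, we have $\hat A=S$. Step 5 with $h=f$ shows that every global minimizer $A$ has $\cE(A)\le2\lambda\nu<\delta$. This proves (a).

The increase of $\RSS$ in (b) is $\|{\bf P}y\|_n^2$, where ${\bf P}$ is the difference of the least squares projections on $\cP(S)$ and on the reduced space. By (E2), $\|{\bf P}\epsilon\|_n\le\sqrt{\lambda\nu}/2$. If the monomial is absent from $f$, then ${\bf P}f=0$. If it is present, then (E3) gives $\|{\bf P}f\|_n\ge\sqrt{\delta'/2}>(3/2)\sqrt{\lambda\nu}$. This proves (b).

For the last claim, let ${\bf P}_A$ and ${\bf P}_S$ be the projections on the spans of $A$ and $S$ in the space of linear forms. The $S\times S$ block of $\bG$ is nonsingular, so~\eqref{eq:poincare} gives
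$$D\,\cE(A)\ge\theta\,\tr\{({\bf I}-{\bf P}_A){\bf P}_S\}=\theta\,[\,s-\tr({\bf P}_A)+\tr\{{\bf P}_A({\bf I}-{\bf P}_S)\}\,].$$
Let $|A|\le s$ and $A\ne S$. If $A\subset S$, then the bracket is at least $1$. Otherwise $A$ contains an inactive variable, and the bracket is at least $\omega$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:minimax}.} For a fixed $\bS$, the Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is $n\|f-f'\|^2/\sigma^2$. We use Theorem 2.5 of~\cite{tsybakov2009}. If $M+1\ge3$ functions have pairwise distances at least $2\Delta$ and pairwise divergences at most $(\log M)/10$, then every estimator has error at least $\Delta$ with probability at least $c$ for one of them. By the Gilbert--Varshamov bound, for $L\ge2$ and $m\ge4$, the set $\{1,\dots,L\}^m$ contains at least $\max(3,L^{cm})$ words with pairwise Hamming distances at least $m/8$.

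First let $\bS={\bf I}$ and $S=\{1,\dots,s\}$. Take
$$f=2\sqrt{\theta_0}\sum_{a\le s/2}x_{2a-1}x_{2a}+h,\qquad h=\tau\sum_{T\subseteq S,\ |T|=D}\pm\prod_{j\in T}x_j,$$
with $\tau^2=c\sigma^2/n$. For a unit vector ${\bm v}$, we have $\E({\bm v}^\top\nabla h)^2\le D\|h\|^2\le\theta_0$. Hence the eigenvalues of the $S\times S$ block of $\bG$ lie in $[\theta_0,9\theta_0]$. The squared distance between two such functions is $4\tau^2$ times the Hamming distance of their signs. Choosing the signs from a code with $L=2$ and $m=\binom sD$ gives the lower bound $c\sigma^2s^D/n$.

Next let $L=\lfloor p/s\rfloor$. Let $v_a$, $z_a$, and $w_{al}$ be independent standard normal, for $a\le s/2$ and $l\le L$. The explanatory variables are the $v_a$, the $x_{al}=z_a+\phi w_{al}$, and independent standard normal variables to make up the number $p$. For a word $(l_a)$, take $f=\sqrt{\theta_0}\sum_av_ax_{al_a}$. Then $\bG$ is diagonal and $\theta=\theta_0(1+\phi^2)$. The squared distance between two such functions is $2\theta_0\phi^2$ times the Hamming distance. Taking $\theta_0\phi^2=c\sigma^2\log L/n$ gives the lower bound $c\sigma^2s\log L/n$. Finally, $\nu\le C(s^D+s\log L)$. \qed

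\medskip\noindent
{\bf Proof of Theorem~\ref{thm:hardness}.} In both parts, the variables and $f$ are explicit functions of independent standard normal variables. Observations can therefore be simulated without solving the given instance. We show that, if the instance has a solution, then a successful output of the selector yields one. A proposed solution can be checked directly.

(a) By the sparsification lemma~\cite{ipz2001} and the linear-size reduction of 3-SAT to positive one-in-three SAT~\cite{schaefer1978}, the randomized ETH implies the following. For some $a>0$, exact cover with $m$ sets and $O(m)$ elements has no randomized algorithm with time $O(2^{am})$.

Split the sets into $d+1$ groups of nearly equal sizes. For each group $b$ and each subfamily ${\mathcal F}$ of pairwise disjoint sets in it, including the empty subfamily, define
$$x_{b,{\mathcal F}}=z_b+\sum_{i\in\bigcup{\mathcal F}}w_i .$$
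Add an independent standard normal variable $x_0$. Let $f=x_0\ell$, where $\ell=\sum_bz_b+\sum_iw_i$. Then $p\le1+(d+1)2^{\lceil m/(d+1)\rceil}$. If an exact cover exists, then $\ell$ is a sum of $d+1$ independent explanatory variables. Taking $d$ of them as $J$ makes $\bG_{-J}$ diagonal. So the model is in the stated class.

Let $|A|\le d+2$ and $\cE(A)\le\sigma^2=1/25$. By~\eqref{eq:hermite},
$$\|\ell\|^2\var(x_0|A)+\var(\ell|A)\le2\sigma^2 .$$
Thus $x_0\in A$, and a combination of the other variables of $A$ is within $\sqrt2\sigma<0.3$ of $\ell$. The coefficients of the $z_b$ show that $A$ has exactly one variable from each group, with a coefficient in $(0.7,1.3)$. The coefficient of $w_i$ shows that element $i$ is covered exactly once. So $A$ gives an exact cover. For a large fixed $d$, the total time is $O(2^{am})$, which is a contradiction.

(b) We reduce from exact cover of $3k$ elements by triples, which is NP-complete~\cite{garey1979}. For each triple $T=\{i,j,l\}$, take the four variables
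$$w_T,\qquad w_T+z_i,\qquad w_T+z_i+z_j,\qquad w_T+z_i+z_j+z_l .$$
For each element $i$, take a further independent standard normal variable $v_i$. Let $f=\sum_iv_iz_i$ and $\sigma=1/(10k)$. Suppose that an exact cover exists. Each $z_i$ is then a difference of two consecutive variables of a triple in the cover. So $f$ has $s=7k$ active variables, and its interaction graph is a union of $k$ disjoint paths. The matrix $\bS_{SS}$ is block diagonal with identical nonsingular blocks. By Section~\ref{sec:examples}, Condition~\ref{cond:main} holds with $(2,0,\kappa_0)$.

Let $|A|\le7k$ and $\cE(A)\le\sigma^2$. By~\eqref{eq:hermite}, $\sum_i\{\var(v_i|A)+\var(z_i|A)\}\le2\sigma^2$. So $A$ contains every $v_i$. Its other variables span a space $V$ of dimension at most $4k$, and their triples cover all elements. Let ${\bf P}_w$ be the projection on the span of the $w_T$. The projections of the $z_i$ on $V$ span a space of dimension $3k$, on which $\|{\bf P}_wq\|\le2\sigma\|q\|$. Suppose that $A$ uses $k+1$ different triples. One variable from each spans a subspace of $V$ of dimension $k+1$, on which $\|{\bf P}_wq\|^2\ge\|q\|^2/\{4(k+1)\}$. The two subspaces of $V$ have a common nonzero element, which contradicts the choice of $\sigma$. So $A$ uses at most $k$ triples, and they form an exact cover. \qed

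\medskip\noindent
{\bf Proof of Theorem~\ref{thm:local}.} For each $A$ with $|A|\le K$, apply Lemma~\ref{lem:decomposition} under $\bS$ with a small constant $\eta$, and put $g=h+\sum g_{T,m}$. By Lemma~\ref{lem:concentration} and a union bound, the following hold for all such $A$ with probability at least $1-1/p$. First, $\|q\|^2\le2\|q\|_n^2$ on $\cP(A\cup S)$. Second, the projection of $\epsilon$ on $\cP(A\cup S)$ has squared empirical norm at most $\xi^2=C\sigma^2(K^D+K\log p)/n$. Third, $\|q\|_n\le C\|q\|$ for $q=f-g$ and for each $q=g_{T,m}$.

Let $A$ be a $\rho$-local solution, $e^2=\cE(A)$, and $\Delta=\|\hat f_A-f\|_n$. Then $e\le\sqrt2\Delta$. We choose $\eta$ so that $\|f-g\|_n\le\Delta/2$. Adding a set $T$ with $|T|\le tD$ decreases $\RSS$ by at most $tD\lambda$, and $g_{T,m}\in\cP(A\cup T)$. Hence
$$\langle y-\hat f_A,g-\hat f_A\rangle_n\le\sqrt{tD\lambda}\sum_{T,m}\|g_{T,m}\|_n\le C\sqrt\lambda\,(\kappa_ts)^{D/2}\Delta .$$
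Also $\|g-\hat f_A\|_n\le3\Delta/2$. Therefore
$$\begin{aligned}
\Delta^2&=\langle f-\hat f_A,f-g\rangle_n+\langle y-\hat f_A,g-\hat f_A\rangle_n-\langle\epsilon,g-\hat f_A\rangle_n\\
&\le\Delta^2/2+C\sqrt\lambda\,(\kappa_ts)^{D/2}\Delta+3\xi\Delta/2 .
\end{aligned}$$
The claim follows from $\|\hat f_A-f\|^2\le2\Delta^2$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:converse}.} Write the $S\times S$ block of $\bG$ as ${\bf L}{\bf L}^\top$, where ${\bf L}\in\mathbb{R}^{s\times r}$ has rank $r$. The derivatives of $f$ along the kernel of this block vanish. So $f$ is a polynomial in ${\bm\zeta}={\bf L}^\top\bx_S$, and $\tr(\bG\bS_{|V})=\tr\,\cov({\bm\zeta}|V)$. In this proof, constants in $O(\cdot)$ may depend on the fixed model.

Let ${\mathcal W}$ be the compact set of unit vectors ${\bm w}\in\mathbb{R}^r$ such that ${\bf L}{\bm w}$ has at most $\rho$ nonzero entries. Put $\alpha=s/\kappa_\rho$. We first show that some unit vector ${\bm v}$ satisfies
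\begin{equation}
\label{eq:bad direction}
({\bm v}^\top{\bm w})^2\le\alpha\qquad\mbox{for all }{\bm w}\in{\mathcal W}.
\end{equation}
Otherwise, $\alpha_0=\min_{\bm v}\max_{\bm w}({\bm v}^\top{\bm w})^2>\alpha$. A positive semidefinite ${\bf M}$ with trace one has an eigenvalue at least $1/s$, so $\max_{\bm w}{\bm w}^\top{\bf M}{\bm w}\ge\alpha_0/s$. By the minimax theorem, some convex combination ${\bf H}$ of the matrices ${\bm w}{\bm w}^\top$ satisfies $(\alpha_0/s){\bf I}\preceq{\bf H}\preceq{\bf I}$. Then ${\bf L}{\bf H}{\bf L}^\top$ shows that $\kappa_\rho\le s/\alpha_0$, which is a contradiction.

Let ${\bm\Gamma}={\bm v}{\bm v}^\top+\sqrt\alpha\,{\bf I}$. The set $A$ consists of the $r$ coordinates of ${\bm\zeta}+\phi{\bm\Gamma}^{1/2}{\bm\xi}$, where ${\bm\xi}$ is an independent standard normal vector and $\phi\rightarrow0$ is chosen below. Let $T\subseteq S$ with $|T|\le\rho$. The kernel ${\mathcal K}_T$ of $\cov({\bm\zeta}|T)$ consists of the ${\bm w}$ for which ${\bf L}{\bm w}$ is supported in $T$. It has dimension at most $|T|$. Let ${\bf Q}_T$ be the projection on ${\bm\Gamma}^{1/2}{\mathcal K}_T$.

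Given $\bx_T$, the component of ${\bm\zeta}+\phi{\bm\Gamma}^{1/2}{\bm\xi}$ in ${\mathcal K}_T$ reveals exactly ${\bf Q}_T{\bm\xi}$. The component in ${\mathcal K}_T^\perp$ is a linear function of ${\bm\xi}$ of size $O(\phi)$ plus independent noise with a fixed nonsingular covariance. Hence $\cov({\bm\xi}|A\cup T)={\bf I}-{\bf Q}_T+O(\phi^2)$, and
$$\tr\,\cov({\bm\zeta}|A\cup T)=\phi^2\{\tr({\bm\Gamma})-\tr({\bm\Gamma}{\bf Q}_T)\}+O(\phi^4).$$
Expand $f$ in a Taylor series around $\E({\bm\zeta}|A\cup T)$. The components $f_m$ with $m\ge2$ come only from the remainder after the linear term, which has norm $O(\phi^2)$. By~\eqref{eq:hermite}, $\cE(A\cup T)$ therefore has the same expansion as the last display.

If $\alpha=0$, then ${\bf Q}_T={\bf 0}$ by~\eqref{eq:bad direction}. If $\alpha>0$, then every unit vector ${\bm w}\in{\mathcal K}_T$ has ${\bm w}^\top{\bm\Gamma}^2{\bm w}\le4\alpha$ and ${\bm w}^\top{\bm\Gamma}{\bm w}\ge\sqrt\alpha$. In both cases $\tr({\bm\Gamma}{\bf Q}_T)\le4|T|\sqrt\alpha$. Let $h_T=\E(f|A\cup T)$. Since ${\bf Q}_\emptyset={\bf 0}$ and $\tr({\bm\Gamma})\ge1$, there is $C'>0$ such that, for small $\phi$,
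$$\cE(A)\ge\phi^2/2,\qquad\|h_T-h_\emptyset\|^2=\cE(A)-\cE(A\cup T)\le4|T|\sqrt\alpha\,\phi^2+C'\phi^4 .$$
Take $\phi^2=\lambda/(32\sqrt\alpha)$ if $\alpha>0$, and $\phi^4=\lambda/(8C')$ if $\alpha=0$. The stated lower bounds follow from $\|\hat f_A-f\|^2\ge\cE(A)$.

It remains to check that $A$ is a local solution. Adding $T$ decreases $\RSS$ by at most
$$2\|h_T-h_\emptyset\|_n^2+2\|{\bf P}_{\cP(A\cup T)}(y-h_T)\|_n^2 .$$
By the Chebyshev inequality and the fourth-moment bound, the first term is at most $4\|h_T-h_\emptyset\|^2\le\lambda|T|/2+o(\lambda)$ with probability tending to one. Let $q_1,q_2,\dots$ be an orthonormal basis of $\cP(A\cup T)$. By Lemma~\ref{lem:concentration}(b), the second term is at most $4\sum_j\langle y-h_T,q_j\rangle_n^2$ with probability tending to one. Each inner product has mean zero and variance $O(1/n)$, so the second term is $o_p(\lambda)$. There are finitely many $T$. Hence, with probability tending to one, no addition decreases~\eqref{eq:criterion}.

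A proper subset $A'$ of $A$ has fewer than $r$ variables. By~\eqref{eq:poincare}, $D\,\cE(A')$ is at least the smallest eigenvalue of $\cov({\bm\zeta})$, which is a fixed positive number. By the same moment bounds, $\RSS(\cP(A'))=\sigma^2+\cE(A')+o_p(1)$ and $\RSS(\cP(A))=\sigma^2+o_p(1)$. Since $\lambda\rightarrow0$, with probability tending to one no deletion decreases~\eqref{eq:criterion}. \qed

\end{document}
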